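\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{ReLU integral representations without compact support:\\ every line versus almost every line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Petrosyan, Dereventsov and Webster compute the outer weights of a shallow ReLU network from the Radon transform of a compactly supported target. We study how far compact support can be relaxed. In the plane their formula remains valid under any power decay, however slow, provided that the integral over every line converges. In particular, the Radon transform is injective on continuous functions of size $O(\|x\|^{-\eps})$ with convergent line integrals, whereas the classical theory asks for $O(\|x\|^{-1-\eps})$. We then show by example that ``every line'' cannot be weakened to ``almost every line in every direction'': the transform can then be prescribed arbitrarily, even for smooth targets that decay almost like $\|x\|^{-1}$. Finally, for targets of size $O(\|x\|^{-\alpha})$ with $0<\alpha<1$, a closed set of directions can be omitted if and only if its $\alpha$-dimensional Hausdorff measure is zero.
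\end{abstract}

\section{Introduction}
This paper concerns the range of validity of an explicit formula for the weights of a shallow neural network. The formula, given in~\cite{PDW}, takes the integrals of a target function $f:\R^d\to\R$ over hyperplanes and returns an integrable weight function on the sphere $\Sph^d$. If $f$ is compactly supported and sufficiently smooth, the ReLU network with these weights equals $f$.

The formula can be evaluated for many targets without compact support, and we ask when the resulting network is still the right one. In the plane the answer turns on null sets of lines. When all line integrals converge, very little decay is needed. When a null set of l, in each direction, is excused, the formula may return a network unrelated to $f$.

\subsection{Motivation}
For univariate targets, \cite{PDW} replaces compact support by membership in a class $\mathcal W(\R)$ whose elements may tend to zero arbitrarily slowly. Two obstacles stand in the way of a similar relaxation for $d\ge2$:
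\begin{itemize}
\item hyperplane integrals of a slowly decaying function may converge without any uniformity, so the interchanges of integration behind the Radon inversion formula are unavailable;
\item an $L_1$ weight function is insensitive to null sets, which suggests that null sets of hyperplanes could be ignored. For slowly decaying targets this is false.
\end{itemize}

\subsection{Integral representations and the Radon transform}
Let $\sigma(z)=\max\{z,0\}$ and let $\nu_d$ be surface measure on $\Sph^d$. The representations in question are
\begin{equation}\label{eq:star}\tag{$\star$}
f(x)=\int_{\Sph^d}c(a,b)\,\sigma(a\cdot x+b)\dd\nu_d(a,b),\qquad x\in\R^d,
\end{equation}
with $c\in L_1(\Sph^d)$. For $\theta\in\Sph^{d-1}$ and $\beta\in\R$, let $\Rad f(\theta,\beta)$ be the integral of $f$ over the hyperplane $\{\theta\cdot x+\beta=0\}$, whenever it converges. Let $\Lambda$ be the Fourier multiplier $|r|$ in the variable $\beta$. The weight function of \cite[Theorem~1]{PDW} is
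\begin{equation}\label{eq:cf}
c_f(a,b)=\frac{1}{2(2\pi)^{d-1}\|a\|^{d+2}}\,
\big(\partial_\beta^2\Lambda^{d-1}\Rad f\big)\Big(\frac a{\|a\|},\frac b{\|a\|}\Big),
\end{equation}
where we have fixed the overall sign to agree with the univariate formula of that paper. It is shown there that $c_f$ satisfies~\eqref{eq:star} for compactly supported $f\in C^{d+1}(\R^d)$.

\subsection{Related work}
Formula~\eqref{eq:cf} descends from the Heaviside representations of Kainen, K\r{u}rkov\'a and Vogt~\cite{KKV}. Ongie et al.~\cite{OWSS} and Unser~\cite{Unser} handle targets that do not decay by defining the Radon transform through duality. Their results do not identify that transform with the actual hyperplane integrals of a slowly decaying function, which is our concern here.

For the actual integrals, inversion and injectivity are known when $f$ is continuous and $O(\|x\|^{1-d-\eps})$, or when $f\in L_p$ with $1\le p<d/(d-1)$; see~\cite{Helgason,Jensen,Rubin}. Such conditions make $|f(x)|/(1+\|x\|)$ integrable, so that Fubini's theorem applies. Some size condition is necessary. Zalcman~\cite{Zalcman} constructed a nonzero entire function that is integrable, with integral zero, on every line, and Armitage and Goldstein~\cite{AG} gave harmonic examples in all dimensions $d\ge2$. These functions are unbounded. We know of no published injectivity theorem for planar functions with an arbitrarily slow power decay.

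\subsection{Our approach}
We establish three results, the last two for bivariate targets:
\begin{enumerate}
\item[(a)] the formula holds under the decay $O(\|x\|^{2-d-\eps})$, a full power weaker than the classical one, if all hyperplane integrals converge;
\item[(b)] it fails if convergence is required only on almost every line in each direction;
\item[(c)] Hausdorff measure decides which closed sets of directions can be omitted.
\end{enumerate}

For (a) we insert a Cauchy kernel into the line integrals, a device related to the complex-analytic inversion method of Novikov~\cite{Novikov}. This gives a function that is holomorphic off the closed set of lines where Fubini's theorem fails. We apply Baire's theorem to that set, as in the uniqueness theory of trigonometric series~\cite[Chapter~IX]{Zygmund}, and remove it by a quantitative form of the argument for Rad\'o's theorem~\cite{Rado}. That argument loses a factor $\sqrt{\log T}$ at scale $T$, of the same nature as the square root in Littlewood's bound for spherical derivatives~\cite{Littlewood}. The main new step is a second category argument that confines the loss to a small set of directions.

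For (b) we use the Kakeya-type digit construction of Sawyer~\cite{Sawyer} and Keich~\cite{Keich}. The result is an analogue, for smooth decaying functions, of Falconer's sets with prescribed projections~\cite{Falconer}, and it has no exceptional directions.

\section{Main results}
We first specify when~\eqref{eq:cf} can be evaluated. Call a Borel function $v$ on $\Sph^{d-1}\times\R$ \emph{admissible} if $v(-\theta,-\beta)=v(\theta,\beta)$, each $v(\theta,\cdot)$ belongs to $C^{d+1}(\R)$, and
\begin{equation}\label{eq:adm}
|\partial_\beta^jv(\theta,\beta)|\le C(1+|\beta|)^{-3},\qquad 0\le j\le d+1.
\end{equation}
No smoothness in $\theta$ is required. We say that $f$ \emph{has an admissible transform} if there is an admissible $v$ such that, for every $\theta$, the integral $\Rad f(\theta,\beta)$ exists and equals $v(\theta,\beta)$ for almost every $\beta$. We then read~\eqref{eq:cf} with $v$ in place of $\Rad f$. Every compactly supported $f\in C^{d+1}(\R^d)$ has an admissible transform.

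\begin{theorem}\label{thm:formula}
Let $d\ge2$, and let $f:\R^d\to\R$ be continuous with $f(x)=O(\|x\|^{2-d-\eps})$ for some $\eps>0$. Suppose that $f$ is integrable on every hyperplane and has an admissible transform. Then $c_f\in L_1(\Sph^d)$ and~\eqref{eq:star} holds with $c=c_f$. In particular, $\Rad f=0$ implies $f=0$.

For $d=2$ it suffices that the line integrals converge as improper integrals at both ends, and the decay assumption can be weakened to
\begin{equation}\label{eq:dini}
|f(x)|\le\eta(\|x\|),\qquad \eta:[0,\infty)\to[0,\infty)\text{ nonincreasing},\qquad \int_1^\infty\frac{\eta(r)}r\dd r<\infty .
\end{equation}
\end{theorem}

This gives a lower bound on the size of examples of Zalcman's type: no continuous one is $O((\log\|x\|)^{-1-\eps})$.

\subsection{Bivariate target functions}
Having an admissible transform already includes convergence on almost every line in every direction. Theorem~\ref{thm:formula} asks in addition for convergence on the remaining lines, although their integrals do not enter~\eqref{eq:cf}. The next theorem shows that this requirement cannot be dropped.

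\begin{theorem}\label{thm:example}
Let $v$ be continuous on $\Sph^1\times\R$ with $v(-\theta,-\beta)=v(\theta,\beta)$. Let $f_0\in C_c^\infty(\R^2)$, $R>0$, and let $\omega(r)\to\infty$ as $r\to\infty$. There is $f\in C^\infty(\R^2)$ such that
\begin{enumerate}
\item[(i)] $f(x)=f_0(x)$ for $\|x\|\le R$;
\item[(ii)] $f$ and each of its partial derivatives are $O(\omega(\|x\|)/\|x\|)$ at infinity;
\item[(iii)] for every $\theta\in\Sph^1$ and almost every $\beta\in\R$, the integral $\Rad f(\theta,\beta)$ converges absolutely and equals $v(\theta,\beta)$.
\end{enumerate}
\end{theorem}

Take $v=\Rad g$ for any $g\in C_c^\infty(\R^2)$. Then $f$ has an admissible transform and $c_f=c_g$. The network therefore computes $g$, while the target agrees with the unrelated function $f_0$ on a disc as large as we please.

\begin{remark}
The power of $\|x\|$ in (ii) is optimal. A continuous function of size $O(\|x\|^{-1-\eps})$ lies in $L_p(\R^2)$ for some $p<2$, so its integrals over almost all lines determine it~\cite{Rubin}.
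\end{remark}

One may instead omit whole directions. Here there is an exact balance between the decay of the target and the size of the omitted set. We write $\mathcal H^\alpha$ for $\alpha$-dimensional Hausdorff measure.

\begin{theorem}\label{thm:hausdorff}
Let $0<\alpha<1$ and let $Z=-Z$ be a closed subset of $\Sph^1$. The following are equivalent:
\begin{enumerate}
\item[(i)] $\mathcal H^\alpha(Z)=0$;
\item[(ii)] if $f$ is continuous on $\R^2$, $f(x)=O(\|x\|^{-\alpha})$, and $\Rad f(\theta,\beta)$ converges to zero for all $\theta\notin Z$ and all $\beta$, then $f=0$.
\end{enumerate}
When (i) fails, (ii) fails for a smooth ReLU network whose outer weights form a finite measure.
\end{theorem}

\section{Conclusion}
For bivariate targets, compact support can be replaced in the weight formula by the decay~\eqref{eq:dini}, as long as every line integral converges. Theorems~\ref{thm:example} and~\ref{thm:hausdorff} show how little room there is in this last condition.

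Two questions are left open. We do not know whether boundedness can replace~\eqref{eq:dini}. We also do not claim that the exponent $2-d$ is optimal for $d\ge3$. For $d\ge4$ it forces $f\in L_2$, so the gain in Theorem~\ref{thm:formula} is most significant for $d=2$ and $d=3$.

\appendix
\section{Proof of Theorem~\ref{thm:formula}}
We begin in the plane and parametrize the non-horizontal lines as $\{(ut+s,t):t\in\R\}$. For a continuous $f$ satisfying~\eqref{eq:dini} and for $T\ge1$, put
\[
\Gamma_T(u,s)=\Gamma_T[f](u,s)=\int_\R f(ut+s,t)\,\frac{T}{T+it}\dd t,
\qquad L_T=\partial_s+\frac iT\,\partial_u .
\]
In the complex variable $\zeta=s+iTu$ we have $L_T=2\partial_{\bar\zeta}$.

\begin{lemma}\label{lem:basic}
The functions $\Gamma_T$ have the following properties.
\begin{enumerate}
\item[(i)] $\Gamma_T$ is continuous and $|\Gamma_T|\le CT$.
\item[(ii)] The distribution $D=L_T\Gamma_T$ on $\R^2$ does not depend on $T$.
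\item[(iii)] If the improper integral $\int f(ut+s,t)\dd t$ converges, then $\Gamma_T(u,s)$ is bounded in $T$ and tends to this integral as $T\to\infty$.
\item[(iv)] If $D=0$ on $\R^2$, then $f=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The integrand is dominated by the integrable function $T\eta(|t|)(1+t^2)^{-1/2}$.

(ii) For $f\in C_c^1$ we have $L_T\Gamma_T=\int\partial_1f(ut+s,t)\dd t$. A general $f$ is a limit of such functions in the norm $\int\sup_{x_1}|f(x_1,t)|\,(1+t^2)^{-1/2}\dd t$, and then each $\Gamma_T$ converges uniformly.

(iii) Let $P(t)=\int_0^tf(ut'+s,t')\dd t'$. Integration by parts gives $\Gamma_T(u,s)=\int iP(Tt)(1+it)^{-2}\dd t$. This is bounded, and by dominated convergence it tends to $P(+\infty)-P(-\infty)$.

(iv) By Weyl's lemma and Liouville's theorem, $\Gamma_1$ is constant. Let $\Psi$ be a Schwartz function with $\widehat\Psi\in C_c^\infty(\{(\xi,\tau):\xi\ne0\})$. Substituting $\tau=-u\xi$ in the Fourier inversion formula gives
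\[
\Psi(x_1,t)=\int\phi(u,x_1-ut)\dd u,\qquad
\phi(u,s)=\frac1{4\pi^2}\int\widehat\Psi(\xi,-u\xi)\,|\xi|\,e^{i\xi s}\dd\xi .
\]
Here $\phi\in L_1(\R^2)$ and $\int\phi(u,s)\dd s=0$. With $f_1=f/(1+it)$, Fubini's theorem yields $\int f_1\Psi=\int\Gamma_1\phi=0$. Thus $\widehat{f_1}$ is supported on $\{\xi=0\}$. For each $\kappa\in C_c^\infty(\R)$, the function $x_1\mapsto\int f_1(x_1,t)\kappa(t)\dd t$ is therefore a polynomial. It tends to zero at infinity, so it vanishes.
\end{proof}

The following proposition is the core of the argument.

\begin{proposition}\label{prop:key}
Let $I_0$ be an open interval, possibly unbounded. Suppose that
\[
m(u,s):=\sup_{T\ge1}|\Gamma_T(u,s)|<\infty\quad\text{for every }(u,s)\in I_0\times\R,
\]
and that $\Gamma_T\to0$ locally in measure on $I_0\times\R$ as $T\to\infty$. Then $D=0$ on $I_0\times\R$.
\end{proposition}

\begin{proof}
Suppose that $F=\operatorname{supp}D\cap(I_0\times\R)$ is not empty.

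\smallskip\noindent\emph{Step 1: two applications of Baire's theorem.}
The function $m$ is lower semicontinuous and $F$ is locally compact. Hence $m$ is bounded on $F\cap Q$ for some open rectangle $Q\subset I_0\times\R$ centered at a point of $F$. After a translation in $s$ we may write $Q=I_1\times(-4h,4h)$.

Let $E_1$ be the closure in $I_1$ of the nonempty set
\[
\{u\in I_1:(u,s)\in F\text{ for some }|s|<h\}.
\]
Apply Baire's theorem to the function $\max\{m(u,s),m(u,s')\}$ on $E_1\times(-3h,-2h)\times(2h,3h)$. We obtain an open interval $I$ meeting $E_1$, with compact closure in $I_1$, and intervals
\[
B_-=[s_--\ell,s_-+\ell]\subset(-3h,-2h),\qquad B_+=[s_+-\ell,s_++\ell]\subset(2h,3h),
\]
with $\ell>0$, such that $m$ is bounded on $(E_1\cap I)\times(B_-\cup B_+)$. Let $E$ be the closure of $E_1\cap I$. By lower semicontinuity, after multiplying $f$ by a positive constant,
\begin{equation}\label{eq:protected}
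|\Gamma_T|\le1\quad\text{on }(F\cap Q)\cup\big(E\times(B_-\cup B_+)\big)\text{ for all }T\ge1 .
\end{equation}
The set $F$ meets $Q'=I\times(-h,h)$, and $F\cap Q'\subset E\times\R$. We shall prove that $\langle D,\phi\rangle=0$ for every $\phi\in C_c^\infty(Q')$, which is a contradiction. Constants below do not depend on $T$.

\smallskip\noindent\emph{Step 2: choice of scales.}
Call the components of $\R\setminus E$ \emph{gaps}. Given $\delta>0$, call a gap \emph{long} if its length exceeds $\delta$, and let $n(\delta)$ be the number of long gaps, including the two unbounded ones. Then $\int_0^1n(\delta)\dd\delta\le2+\operatorname{diam}E$. Since $1/(\delta\log(1/\delta))$ is not integrable at zero, there is a sequence $\delta\to0$ along which
\begin{equation}\label{eq:scales}
k\,\delta\,n(\delta)\to0,\qquad k=\log(1/\delta).
\end{equation}
We work along this sequence, with $\delta$ small, and set
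\[
\rho=k^{1/4},\qquad T=\frac1{\rho\delta},\qquad y=Tu,\qquad\zeta=s+iy.
\]
Note that $T\to\infty$ and $\log T\le k$.

\smallskip\noindent\emph{Step 3: truncation.}
On $Q\setminus F$ the function $\Gamma_T$ is holomorphic in $\zeta$; denote its derivative by $\Gamma_T'$. Fix a smooth $\vartheta:[0,\infty)\to[0,1]$ equal to $1$ on $[0,3]$ and to $0$ on $[4,\infty)$. On $Q$ put
\[
G_T=\Gamma_T\,\vartheta(|\Gamma_T|),\qquad e_T=L_T(\Gamma_T-G_T).
\]
By~\eqref{eq:protected} and continuity, $\Gamma_T-G_T$ vanishes near $F\cap Q$. It is therefore smooth on $Q$. By the chain rule, $e_T$ vanishes unless $3\le|\Gamma_T|\le4$, and on that set $|e_T|\le C|\Gamma_T'|$.

Fix also a smooth convex function $\lambda$ that vanishes on $(-\infty,\log2]$, has $0\le\lambda'\le1$, and has $\lambda''>0$ on $[\log3,\log4]$. In particular $\lambda(\log3)>0$. Put $\psi=\lambda(\log|\Gamma_T|)$, with $\psi=0$ where $\Gamma_T=0$. This function vanishes near $F\cap Q$ and on $E\times B_\pm$. Where $|\Gamma_T|>1$ it satisfies
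\[
\Delta_\zeta\psi=\lambda''(\log|\Gamma_T|)\,|\Gamma_T'|^2/|\Gamma_T|^2 .
\]
Hence $\psi$ is smooth and subharmonic in $\zeta$ on all of $Q$, and Lemma~\ref{lem:basic}(i) gives
\[
0\le\psi\le A:=Ck,\qquad |e_T|^2\le C\Delta_\zeta\psi .
\]
Let $J$ be a unit interval meeting $T\bar I$. Integrating $\Delta_\zeta\psi$ against a translate of a fixed nonnegative bump function equal to $1$ on $\{|s|\le h,\ y\in J\}$, we see that its integral over this rectangle is at most $CA$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:rado}
\int_J\int_{-h}^h|e_T|\dd s\dd y\le C\sqrt k .
\end{equation}

\smallskip\noindent\emph{Step 4: the error occurs only near long gaps.}
Let $Y$ be the union of the intervals $[Tu-\rho,Tu+\rho]$ over the endpoints $u$ of long gaps. We claim that
\begin{equation}\label{eq:shield}
e_T(s+iy_0)=0\quad\text{if }|s|\le h,\ \operatorname{dist}(y_0,TE)\le2\text{ and }y_0\notin Y .
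\end{equation}
For such $y_0$ the interval $[y_0-\rho,y_0+\rho]$ contains a point of $TE$ and no endpoint of a dilated long gap. So each $y$ in it lies either in $TE$ or in a component of $\R\setminus TE$ of length at most $T\delta=1/\rho$.

In the first case $\psi(s_\pm+iy)=0$. In the second, let $(y_1,y_2)$ be that component and $y_c$ its midpoint. On the rectangle $\{s\in B_\pm,\ y_1\le y\le y_2\}$, the function $\psi$ vanishes on the sides $y=y_1,y_2$. The maximum principle bounds it there by the harmonic function
\[
2A\cos\big(\rho(y-y_c)\big)\,\frac{\cosh(\rho(s-s_\pm))}{\cosh(\rho\ell)} .
\]
In both cases $\psi(s_\pm+iy)\le2A/\cosh(\rho\ell)$.

Now apply the maximum principle on $\{s_-\le s\le s_+,\ |y-y_0|\le\rho\}$. Since $|s|\le3h$ there and $\cos1>1/2$, it gives
\[
\psi(s+iy)\le\frac{2A}{\cosh(\rho\ell)}+2A\cos\Big(\frac s{3h}\Big)\,\frac{\cosh((y-y_0)/(3h))}{\cosh(\rho/(3h))} .
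\]
At $y=y_0$ the right side tends to zero uniformly, because $A=C\rho^4$. Eventually it is less than $\lambda(\log3)$, so $|\Gamma_T|<3$. This proves~\eqref{eq:shield}.

\smallskip\noindent\emph{Step 5: conclusion.}
Choose a smooth $\chi_T:\R\to[0,1]$ that equals $1$ within distance $1/T$ of $E$, vanishes beyond distance $2/T$, and has $|\chi_T'|\le CT$. Regard it as a function of $u$. Since $F\cap Q'\subset E\times\R$,
\[
\langle D,\phi\rangle=\langle D,\phi\chi_T\rangle
=-\iint G_T\,L_T(\phi\chi_T)\dd u\dd s+\iint e_T\,\phi\chi_T\dd u\dd s .
\]
The first integral tends to zero: $G_T$ and $L_T(\phi\chi_T)$ are uniformly bounded, and $G_T\to0$ in measure on the support of $\phi$.

By~\eqref{eq:shield}, only $y\in Y$ contributes to the second integral. The set $Y$ is covered by $C\rho\,n(\delta)$ unit intervals. By~\eqref{eq:rado}, the modulus of that integral is at most
\[
\frac CT\,\rho\,n(\delta)\sqrt k=C\,k\,\delta\,n(\delta),
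\]
which tends to zero by~\eqref{eq:scales}. Thus $\langle D,\phi\rangle=0$.
\end{proof}

Next we identify the network that the formula produces.

\begin{lemma}\label{lem:network}
Let $d\ge2$, let $v$ be admissible, and define $c$ by~\eqref{eq:cf} with $v$ in place of $\Rad f$. Put
\[
G(r\theta)=\int_\R v(\theta,\beta)e^{ir\beta}\dd\beta\quad(r\ne0),\qquad
g(x)=\frac1{(2\pi)^d}\int_{\R^d}G(\xi)e^{i\xi\cdot x}\dd\xi .
\]
Then $|G(\xi)|\le C(1+\|\xi\|)^{-d-1}$, the function $g$ is continuous and $O(\|x\|^{-1/2})$, the weight $c$ belongs to $L_1(\Sph^d)$, and the right side of~\eqref{eq:star} equals $g(x)$.
\end{lemma}

\begin{proof}
The symmetry of $v$ makes $G$ well defined, and~\eqref{eq:adm} gives the bound on $G$. Write $\hat v$ for the Fourier transform in $\beta$ and put $w=\Lambda^{d-1}v$. By~\eqref{eq:adm}, the functions $(1+|r|)^{d+1}\partial_r^j\hat v(\theta,r)$ with $j\le2$ are bounded in $L_2(\dd r)$, uniformly in $\theta$.

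It follows that $|r|^{d-1}\hat v$ and its first derivative are bounded in $L_1$, so $|w|\le C(1+|\beta|)^{-1}$. It also follows that $(1+\beta^2)\partial_\beta^2w$ is bounded in $L_2$, and hence that $(1+|\beta|)\partial_\beta^2w$ is bounded in $L_1$.

Polar coordinates give
\begin{equation}\label{eq:back}
g(x)=\frac1{2(2\pi)^{d-1}}\int_{\Sph^{d-1}}w(\theta,-\theta\cdot x)\dd\nu_{d-1}(\theta).
\end{equation}
Since $|w|\le C|\beta|^{-1/2}$, this is $O(\|x\|^{-1/2})$. Moreover,
\[
w(\theta,-z)=\int_\R\partial_\beta^2w(\theta,\beta)\,\sigma(z+\beta)\dd\beta,
\]
because both sides have the same second derivative and tend to zero as $z\to-\infty$. Insert this in~\eqref{eq:back} and substitute $(a,b)=(\theta,\beta)/\sqrt{1+\beta^2}$. Since $\dd\nu_d=(1+\beta^2)^{-(d+1)/2}\dd\beta\dd\nu_{d-1}$, we obtain~\eqref{eq:star} for $g$, together with
\[
\|c\|_1=\frac1{2(2\pi)^{d-1}}\iint|\partial_\beta^2w|\sqrt{1+\beta^2}\dd\beta\dd\nu_{d-1}<\infty .\qedhere
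\]
\end{proof}

We now prove Theorem~\ref{thm:formula}. Let $v$ be the admissible transform of $f$, and let $G$ and $g$ be as in Lemma~\ref{lem:network}. We must show that $f=g$.

\smallskip\noindent\emph{The case $d=2$.}
Both $f$ and $g$ satisfy a bound of the form~\eqref{eq:dini}. The function $t\mapsto g(ut+s,t)$ has Fourier transform
\[
\gamma_{u,s}(\tau)=\frac1{2\pi}\int_\R G(\xi,\tau-u\xi)e^{i\xi s}\dd\xi ,
\]
which is integrable in $\tau$ and bounded uniformly in $u,s,\tau$. Since $T/(T+it)=\int_0^\infty Te^{-T\tau}e^{-i\tau t}\dd\tau$, Plancherel's theorem gives
\[
\Gamma_T[g](u,s)=\int_0^\infty\gamma_{u,s}(\tau)\,Te^{-T\tau}\dd\tau .
\]
In particular $\Gamma_T[g]$ is uniformly bounded.

For each $\xi\neq0$, continuity of translations shows that $G(\xi,\tau-u\xi)\to G(\xi,-u\xi)$ locally in $L_1(\dd u)$ as $\tau\to0$. By dominated convergence in $\xi$, the functions $\Gamma_T[g]$ converge locally in $L_1(\dd u\dd s)$ to
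\[
\gamma_{u,s}(0)=\frac1{\sqrt{1+u^2}}\;v\Big(\frac{(1,-u)}{\sqrt{1+u^2}},\,\frac{-s}{\sqrt{1+u^2}}\Big).
\]
This equals $\int f(ut+s,t)\dd t$ for almost every $(u,s)$. By Lemma~\ref{lem:basic}(iii), the functions $\Gamma_T[f-g]$ are bounded in $T$ at every point and tend to zero locally in measure. Proposition~\ref{prop:key} with $I_0=\R$, followed by Lemma~\ref{lem:basic}(iv), gives $f=g$.

\smallskip\noindent\emph{The case $d\ge3$.}
For a two-dimensional subspace $P\subset\R^d$ and $y\in P$, put $f_P(y)=\int_{P^\perp}f(y+z)\dd z$. This function is continuous, and
\begin{equation}\label{eq:proj}
\int_{P^\perp}|f(y+z)|\dd z\le C(1+\|y\|)^{-\eps}.
\end{equation}
By Fubini's theorem $f_P$ is integrable on every line of $P$, and $\Rad f_P(\theta,\cdot)=\Rad f(\theta,\cdot)$ for unit vectors $\theta\in P$. The planar case shows that $\widehat{f_P}=G|_P$.

Normalize the invariant measure $\dd P$ on the set of such subspaces so that
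\[
\int_{\R^d}\Theta(\xi)\dd\xi=\int\!\!\int_P\Theta(\xi)\|\xi\|^{d-2}\dd\xi\dd P
\]
for integrable $\Theta$. Given $\varphi\in C_c^\infty(\R^d\setminus\{0\})$, let $\Psi_P$ be the Fourier transform on $P$ of $\varphi(\xi)\|\xi\|^{d-2}$. Then $\widehat\varphi(x)=\int\Psi_P(\pi_Px)\dd P$, where $\pi_P$ is the orthogonal projection, and the $\Psi_P$ are uniformly rapidly decreasing. By~\eqref{eq:proj} we may interchange the integrals to get
\[
\int f\,\widehat\varphi=\int\!\!\int_Pf_P\Psi_P\dd y\dd P=\int G\varphi .
\]
So $\widehat f=G$ away from the origin, and $f-g$ is a polynomial. It tends to zero at infinity, hence $f=g$.\qed

\section{Proof of Theorem~\ref{thm:example}}
The building block is a bump that meets many lines with small slope parameter and very few lines with large slope parameter.

\begin{lemma}\label{lem:blind}
For $L\ge1$ and $\eps_1>0$ there is a nonnegative $\Phi\in C_c^\infty((-2,2)\times(\frac12,5))$ with $\int\Phi=\frac12$ such that $N(u,s)=\int\Phi(ut+s,t)\dd t$ satisfies
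\begin{enumerate}
\item[(i)] $|\{s:N(u,s)=1\}|\ge\frac14$ for $0\le u\le\frac14$;
\item[(ii)] $|\{s:N(u,s)\ne0\}|\le\eps_1$ for $1\le|u|\le L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $n$ be large and $\tau_j=-1+3j/n$. For $e\in\{0,1\}^n$ put
\[
x_e=\sum_{j=1}^ne_j2^{-j}\in[0,1],\qquad t_e=2+\sum_{j=1}^ne_j2^{-j}\tau_j\in[1,4].
\]
Let $\mu$ be the sum of the length measures on the segments $[x_e,x_e+2^{-n-1}]\times\{t_e\}$. Its mass is $\frac12$. The projection $(x_1,t)\mapsto x_1-ut$ maps the segment indexed by $e$ isometrically onto an interval with left endpoint
\[
-2u+\sum_je_j2^{-j}\kappa_j,\qquad \kappa_j=1-u\tau_j .
\]

If $0\le u\le\frac14$, the numbers $\kappa_j$ are nonincreasing and at least $\frac12$. For two words that first differ at position $j$, the left endpoints differ by at least
\[
2^{-j}\kappa_j-\sum_{i>j}2^{-i}\kappa_i\ge2^{-n}\kappa_j\ge2^{-n-1}.
\]
So the $2^n$ intervals have disjoint interiors.

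If $1\le|u|\le L$, let $j=\lfloor n(1+1/u)/3\rfloor$, so that $0\le j\le2n/3$. For $i>j$ we have $|\kappa_i|=|u|\,|\tau_i-1/u|\le3L(i-j)/n$. Grouping the words by their first $j$ digits, we see that the union of the intervals has measure at most
\[
2^j\Big(\sum_{i>j}2^{-i}\,\frac{3L(i-j)}n+2^{-n-1}\Big)\le\frac{6L}n+2^{-n/3}.
\]
Fix $n$ so that this is at most $\eps_1/2$.

Let $\Phi$ be the convolution of $\mu$ with a smooth probability density supported in the disc of radius $r$ about the origin. For $|u|\le L$, the function $N(u,\cdot)$ is the sum of the indicators of the $2^n$ intervals, convolved with a probability density supported in $[-(1+L)r,(1+L)r]$. Both claims hold once $2^{n+1}(1+L)r\le\min\{\eps_1/2,1/4\}$.
\end{proof}

Fix $p\in(0,1)$ so small that $q:=2^p(1-2^{-10})^{1-p}<1$. We use repeatedly that $|z+z'|^p\le|z|^p+|z'|^p$.

\begin{lemma}\label{lem:step}
Let $w$ be continuous on $\Sph^1\times\R$ with $w(-\theta,-\beta)=w(\theta,\beta)$. Let $K\ge1$ be an integer and $\eps>0$. There is $C$ such that, for arbitrarily large $T$, some $F\in C_c^\infty(\R^2)$ supported in $\{T/2\le\|x\|\le6T\}$ satisfies $\|F\|_{C^K}\le C/T$ and
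\begin{align}
\int_{-M}^M|w-\Rad F|^p(\theta,\beta)\dd\beta&\le q\int_{-M}^M|w|^p(\theta,\beta)\dd\beta+\eps,\label{eq:contract}\\
\int_{-M}^M(\Rad|F|)^p(\theta,\beta)\dd\beta&\le\int_{-M}^M|w|^p(\theta,\beta)\dd\beta+\eps\label{eq:cost}
\end{align}
for every $\theta\in\Sph^1$ and every integer $1\le M\le K$.
\end{lemma}

\begin{proof}
We choose parameters in the following order: a small $h$ with $1/(256h)\in\mathbb N$; then $L=10K/h$ and a small $\eps_1$, which determine $\Phi$ and $N$ by Lemma~\ref{lem:blind}; and finally a large $T$ with $\pi T/h\in\mathbb N$.

\smallskip\noindent\emph{Construction.}
For integers $j$ with $|\beta_j|\le K$, and for $i$ modulo $\pi T/h$, let
\[
\beta_j=8h(4j+1),\qquad\varphi_{ij}=\frac hT\Big(2i+\frac j4\Big),\qquad\theta_{ij}=(\cos\varphi_{ij},\sin\varphi_{ij}).
\]
Let $\theta_{ij}^\perp$ be $\theta_{ij}$ rotated by $\pi/2$, and put
\[
F=\sum_{i,j}w(\theta_{ij},\beta_j)\,\Phi_{ij},\qquad
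\Phi_{ij}(x)=\frac1T\,\Phi\Big(\frac{-\theta_{ij}\cdot x-\beta_j}h,\ \frac{\theta_{ij}^\perp\cdot x}T\Big).
\]
On the support of $\Phi_{ij}$ we have $T/2\le\|x\|\le6T$ and $|\theta_{ij}\cdot x|\le K+2$. For a given $x$ this confines $\varphi_{ij}$ to two arcs of length $O(K/T)$. The number of supports containing $x$ is thus bounded independently of $T$, and $\|F\|_{C^K}\le C/T$.

\smallskip\noindent\emph{The transform of $F$.}
Let $\theta=(\cos\varphi,\sin\varphi)$, $|\beta|\le K$ and $\delta=\varphi-\varphi_{ij}$. The line $\{\theta\cdot x+\beta=0\}$ meets the support of $\Phi_{ij}$ only if $T|\sin\delta|\le8K$, and then
\[
\Rad\Phi_{ij}(\theta,\beta)=\frac1{|\cos\delta|}\,N\Big(\frac{T\tan\delta}h,\ \frac{\beta/\cos\delta-\beta_j}h\Big).
\]
Put $u_{ij}^+=T\delta/h$ and $u_{ij}^-=T(\delta+\pi)/h$, where the angles $\delta$ and $\delta+\pi$ are first reduced to $(-\pi,\pi]$. By uniform continuity and the symmetry of $w$, as $T\to\infty$,
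\begin{equation}\label{eq:sum}
\Rad F(\theta,\beta)=\sum_\pm\ \sum_{i,j:\,|u_{ij}^\pm|\le L}w(\theta,\pm\beta_j)\,N\Big(u_{ij}^\pm,\frac{\pm\beta-\beta_j}h\Big)+o(1),
\end{equation}
uniformly in $\theta$ and $|\beta|\le K$. Likewise $\Rad|F|$ is at most the same expression with $|w|$ in place of $w$. The number of terms is bounded in terms of $K$ and $h$ alone.

For a term with $|u_{ij}^\pm|\ge1$, Lemma~\ref{lem:blind}(ii) and H\"older's inequality give $\int N^p\dd\beta\le h\eps_1^{1-p}$. Once $h$ is fixed, we can therefore choose $\eps_1$, and then $T$, so that these terms and the $o(1)$ together contribute at most $\eps/2$ to each of~\eqref{eq:contract} and~\eqref{eq:cost}.

\smallskip\noindent\emph{The terms with $|u_{ij}^\pm|<1$.}
For each sign and each $j$ there is at most one such term, since the values $u_{ij}^\pm$ are spaced by $2$. As a function of $\beta$, its factor $N$ has integral $h/2$ and vanishes outside $(\pm\beta_j-7h,\pm\beta_j+7h)$. These intervals are disjoint, because their centers are distinct odd multiples of $8h$.

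Divide $[-M,M]$ into blocks $J=[256lh,256(l+1)h]$ with $l\in\mathbb Z$. Each block contains at most sixteen of the intervals and meets no others. Let $S$ be the sum of the corresponding factors $N$, so that $\int_JS\le8h\le|J|$.

The block contains $\beta_j$ for eight consecutive values of $j$. Since $u_{ij}^+\equiv T\varphi/h-j/4\pmod2$, one of them has a term with $0\le u_{ij}^+\le\frac14$. By Lemma~\ref{lem:blind}(i), $S=1$ on a subset of $J$ of measure at least $h/4=2^{-10}|J|$. H\"older's inequality now gives
\[
\int_J|1-S|^p\le\big((1-2^{-10})|J|\big)^{1-p}(2|J|)^p=q|J|,\qquad\int_JS^p\le|J| .
\]

Let $o_h$ be the largest oscillation of $w(\theta,\cdot)$ on a block in $[-K,K]$, over all $\theta$. On $J$, the sum $\Sigma$ of the terms under consideration differs from $wS$ by at most $o_hS$. Comparing $w$ with its value at a point of $J$ where $|w|$ is smallest, we get
\[
\int_J|w-\Sigma|^p\le q\int_J|w|^p+2o_h^p|J| .
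\]
In the same way, the $p$th power of the corresponding sum with coefficients $|w|$ has integral at most $\int_J|w|^p+2o_h^p|J|$. Summing over the blocks proves~\eqref{eq:contract} and~\eqref{eq:cost}, provided $h$ was chosen so that $4Ko_h^p\le\eps/2$.
\end{proof}

We now prove Theorem~\ref{thm:example}. Put $w_0=v-\Rad f_0$. For $k\ge1$, apply Lemma~\ref{lem:step} to $w_{k-1}$ with $K=k$ and $\eps=2^{-k}$ to obtain $F_k$, and put $w_k=w_{k-1}-\Rad F_k$.

At each step take $T$ so large that the annulus supporting $F_k$ lies beyond the disc of radius $R+k$ and all earlier supports, and that $\omega\ge6C$ on $[T/2,\infty)$. Then all derivatives of $F_k$ of order at most $k$ are bounded on that annulus by $\omega(\|x\|)/\|x\|$. The locally finite sum $f=f_0+\sum_kF_k$ therefore satisfies (i) and (ii).

Fix any $\theta$ and an integer $M\ge1$, and let $z_k=\int_{-M}^M|w_k(\theta,\beta)|^p\dd\beta$. By~\eqref{eq:contract}, $z_k\le qz_{k-1}+2^{-k}$ for $k\ge M$, so $\sum_kz_k<\infty$. By~\eqref{eq:cost}, also $\sum_k\int_{-M}^M(\Rad|F_k|)^p\dd\beta<\infty$. Since $p<1$, for almost every $\beta\in[-M,M]$ we have
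\[
\sum_k\Rad|F_k|(\theta,\beta)<\infty\qquad\text{and}\qquad w_k(\theta,\beta)\to0 .
\]
For such $\beta$ the integral $\Rad f(\theta,\beta)$ converges absolutely and equals $v(\theta,\beta)$. As $M$ is arbitrary, this proves (iii).\qed

\section{Proof of Theorem~\ref{thm:hausdorff}}
Assume first that $\mathcal H^\alpha(Z)=0$, and let $f$ be as in (ii). The set
\[
Z'=\{u\in\R:(1,-u)/\sqrt{1+u^2}\in Z\}
\]
is closed, and $\mathcal H^\alpha(Z')=0$. By Lemma~\ref{lem:basic}(iii), Proposition~\ref{prop:key} applies on each component of $\R\setminus Z'$. So $D=(\partial_s+i\partial_u)\Gamma_1$ is supported in $Z'\times\R$.

Fix $\varphi\in C_c^\infty(\R)$ and put
\[
\gamma(u)=\int\Gamma_1(u,s)\varphi(s)\dd s,\qquad
W(u)=i\gamma(u)-\int_0^u\!\!\int\Gamma_1(u',s)\varphi'(s)\dd s\dd u' .
\]
The distribution $W'$ is obtained by testing $D$ against $\varphi$ in the variable $s$. Hence $W$ is constant on each component of $\R\setminus Z'$. Since $\gamma(u)=\iint f(x_1,t)\varphi(x_1-ut)(1+it)^{-1}\dd x_1\dd t$, we have
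\[
|\gamma(u)-\gamma(u')|\le C\int_\R\frac{\min\{1,|t|\,|u-u'|\}}{(1+|t|)^{1+\alpha}}\dd t\le C|u-u'|^\alpha .
\]
Thus $W$ is locally H\"older continuous of order $\alpha$. Its real and imaginary parts map $Z'$ to sets of Lebesgue measure zero, and map $\R\setminus Z'$ to countable sets. Their ranges are intervals, so $W$ is constant. As $\varphi$ was arbitrary, $D=0$, and $f=0$ by Lemma~\ref{lem:basic}(iv).

Assume now that $\mathcal H^\alpha(Z)>0$. By Frostman's lemma~\cite[Theorem~8.8]{Mattila}, there is a probability measure $\mu$ on $Z$ that gives mass at most $Cr^\alpha$ to every arc of length $r$. Choose $\kappa\in C_c^\infty(-1,1)$ with $\kappa(0)=1$ and $\int\kappa=0$, and put
\[
f(x)=\int_Z\kappa(\theta\cdot x)\dd\mu(\theta)=\int_Z\int_\R\kappa''(-\beta)\,\sigma(\theta\cdot x+\beta)\dd\beta\dd\mu(\theta).
\]
This is a smooth ReLU network with a finite measure of outer weights, and $f(0)=1$. For large $\|x\|$, the set $\{\theta:|\theta\cdot x|<1\}$ consists of two arcs of length $O(1/\|x\|)$, so $f(x)=O(\|x\|^{-\alpha})$.

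Consider a line $x_0+\R e$, with $\|e\|=1$, whose unit normals are not in $Z$. Then $|\theta\cdot e|$ is bounded away from zero on $Z$. So $f$ has compact support on this line, and by Fubini's theorem
\[
\int_\R f(x_0+te)\dd t=\int_Z\frac{\dd\mu(\theta)}{|\theta\cdot e|}\,\int_\R\kappa=0 .
\]
Hence (ii) fails.\qed

\end{document}
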